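# A Sorted List Suffices for Adaptive Spatial Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hershberger, Shrivastava, Suri, and Tóth showed that a stream of $n$ points in $[0,R]^d$, for fixed $d$, can be summarized by $O(1/\alpha)$ quadtree cubes with counters, so that each point is counted at one cube containing it and no non-unit cube counts more than about $\alpha n$ points. Their insertions take $O(\log\frac1\alpha)$ amortized time. The summary estimates the population of every quadtree cube to within $\varepsilon n$ in $O(\frac1\varepsilon\log R)$ space.

We give a short proof of this theorem using a different update rule. We keep boxes of a binary hierarchy in a list sorted by in-order, and when the list is full we replace its lightest adjacent pair by their lowest common ancestor. The analysis is one application of the pigeonhole principle. On a word RAM, the $O(\log\frac1\alpha)$ insertion time holds in the worst case.

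## 1 Introduction

A program that watches a long stream of points with little memory must forget where most of them were. One controlled way to forget is to record, for each point, only a box that contains it. Large boxes save memory, because many points can share a counter. They also blur the data, so no large box should be responsible for many points.

Hershberger, Shrivastava, Suri, and Tóth [10] showed that both demands can be met. For $0<\alpha<1$, call a set of quadtree cubes with counters an **$\alpha$-summary** of $n$ points if

1. every point is counted at exactly one cube, and that cube contains it; and
2. every cube larger than a unit cube has counter at most $\alpha n$.

These are the guarantees of their *adaptive spatial partitioning* (ASP) structure, up to rounding of the threshold. Their main result [10, Theorems 2.1 and 2.2] is that such a summary can be maintained deterministically in $O(1/\alpha)$ space, with $O(\log\frac1\alpha)$ amortized time per insertion once $n=\Omega(1/\alpha)$. Neither bound depends on $n$ or $R$, and $n$ is not known in advance.

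Their proof refines and unrefines a compressed quadtree. It bounds the size by counting mergeable and branching nodes, and it locates points with a centroid tree that is kept balanced by partial rebuilding.

We prove the same result with a sorted list and one merging rule. The size of the list is capped by definition. A full list has a light adjacent pair, by averaging. The lowest common ancestor of that pair fits into the gap the pair leaves behind, so it cannot collide with any other counter. Thus nothing is ever split, no overflow propagates, and nothing needs to be amortized. The complete proof is in Section 2.

Throughout, $d$ is constant. We use a word RAM in which a word holds a counter, a pointer, or the integer part of a coordinate. Logarithms in asymptotic bounds are taken to be at least 1.

### 1.1 Sample Applications

**Hot and cold spots.** With $O(\frac1\varepsilon\log R)$ counters, the list estimates the population of every quadtree cube to within $\varepsilon n$. This identifies dense cubes, sparse cubes, and approximate hierarchical heavy hitters.

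**Rank and range queries.** In one dimension, the same list is an $\varepsilon$-approximate quantile summary. Several lists together count the points in any axis-parallel box with integer corners, to within $\varepsilon n$, in the $O(\frac1\varepsilon\log^{2d-1}R)$ space of [10].

**Extensions.** The proof applies directly to weighted points and to unions of streams. We also obtain cube populations under a bounded fraction of deletions and over a sliding window. For sliding windows, our updates are slower than those of [10] by a factor of $\log R$.

### 1.2 Related Previous Work

The closest relative of the ASP is the one-dimensional *q-digest* of Shrivastava, Buragohain, Agrawal, and Suri [14]. It also places bounded counters on a binary hierarchy, and it controls its size by compression passes over parents and siblings. Cormode, Korn, Muthukrishnan, and Srivastava [4] developed variants with fast amortized updates.

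The simplest earlier treatment we know is the *eager q-digest*, as presented by Gupta, Singhal, and Wu [8] on the way to their much smaller quantile sketch. There, a point is counted at the highest non-full node on its root-to-leaf path. The size bound is immediate when $n$ is known beforehand. The full theorem needs two further ingredients: a way to reorganize the counters as the capacity grows with $n$, and a way to find the insertion node in time independent of $R$. Our rule has no capacity to adjust, and its only search is in a sorted list.

Mitzenmacher, Steinke, and Thaler [13] estimate cube populations in $O(\frac1\varepsilon\log R)$ space by running the Space Saving algorithm [12] on each level of the hierarchy. This takes $\Theta(\log R)$ counter updates per point and does not produce an $\alpha$-summary.

The ingredients of our rule are familiar. Merging neighbors in a sorted list underlies the summaries of Greenwald and Khanna [7], Ben-Haim and Tom-Tov [1], and Dunning and Ertl [5]. Bounding the lightest entry by an average is the idea behind Space Saving. Bern, Eppstein, and Teng [2] build quadtrees from the common ancestors of points that are consecutive in bit-interleaved order. The relation between in-order and common ancestors is classical; see Harel and Tarjan [9]. Our contribution is the observation that merging in-order neighbors into their common ancestor is enough to maintain the summary. We know of no earlier use of this rule.

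## 2 Partitioning with a Sorted List

By enlarging $R$, we may assume that $R=2^L\ge2$ and that the points lie in $[0,R)^d$. Since the resolution is one unit, we round coordinates down to integers. Put $h=dL$.

### 2.1 Data Structure

The *code* of a point is the $h$-bit string obtained by interleaving its coordinates: their first bits, then their second bits, and so on. Consider the complete binary tree whose nodes are the bit strings of length at most $h$. This tree is never stored.

The box $B_v$ of a node $v$ consists of the points whose codes begin with $v$. The leaves are the unit cubes, and the nodes whose length is a multiple of $d$ are the quadtree cubes. The lowest common ancestor $\operatorname{lca}(u,v)$ is the longest common prefix of $u$ and $v$.

Let $\prec$ denote *in-order*: each node comes after its left subtree and before its right subtree. We need one fact:

$$u\prec v\quad\Longrightarrow\quad u\preceq\operatorname{lca}(u,v)\preceq v. \tag{1}$$

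Indeed, either the common ancestor is $u$ or $v$, or it has $u$ in its left subtree and $v$ in its right subtree.

Our data structure is a list $S$ of distinct nodes, sorted by $\prec$, each with a counter $count(v)$. Its only parameter is an integer $k\ge1$.

### 2.2 Maintaining the List

The list starts empty, and each point is processed as follows.

**Algorithm 1** Insert(point $p$)

```
1: z ← the leaf containing p
2: if z is not in S, insert it in sorted position with counter 0
3: count(z) ← count(z) + 1
4: if S has 2k nodes then
5:     find adjacent u, v in S minimizing c = count(u) + count(v)
6:     replace u and v by the single node lca(u, v), with counter c
```

For example, let $d=1$, $R=8$, and $k=2$. On the stream $4,4,4,6,6,6,1,3$, the last point fills the list and causes the merge

$$(001{:}1,\ \ 011{:}1,\ \ 100{:}3,\ \ 110{:}3)\ \longrightarrow\ (0{:}2,\ \ 100{:}3,\ \ 110{:}3).$$

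If the next point is $2$, its leaf $010$ enters just after the node $0$. These two then merge into the node $0$, with counter $3$.

### 2.3 Complexity Analysis

We treat size and accuracy first, and then the update time.

**Theorem 2.1.** *After any number $n$ of insertions:*

*(a) $S$ is a sorted list of fewer than $2k$ distinct nodes;*

*(b) every point is counted at exactly one node of $S$, whose box contains it;*

*(c) every node of $S$ that is not a leaf has counter at most $n/k$.*

*In particular, for $k=\lceil(2^d-1)/\alpha\rceil$, the list represents an $\alpha$-summary with $O(1/\alpha)$ cubes.*

*Proof.* We use induction on $n$; the empty list satisfies (a)–(c). Lines 1–3 count the new point at its own leaf and change no other counter. They preserve (b) and (c), and they leave a sorted list of at most $2k$ distinct nodes.

Suppose there are exactly $2k$. They form $k$ disjoint adjacent pairs whose counters total $n$, so the pair $u\prec v$ chosen in line 5 has $c\le n/k$. Let $w=\operatorname{lca}(u,v)$. By (1), $u\preceq w\preceq v$, whereas every other node of $S$ precedes $u$ or follows $v$. Hence line 6 leaves a sorted list of $2k-1$ distinct nodes, which gives (a). The box $B_w$ contains $B_u$ and $B_v$, which gives (b). The only new counter is $c$, which gives (c).

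For the last assertion, credit each counter to the smallest quadtree cube containing its box. That is, truncate its node to a length divisible by $d$. A non-unit cube receives the counters of at most $1+2+\dots+2^{d-1}=2^d-1$ nodes, none of them a leaf. Its total is therefore at most $(2^d-1)n/k\le\alpha n$. □

**Theorem 2.2.** *The list can be maintained in $O(k)$ words with $O(\log k)$ worst-case time per insertion. Hence an $\alpha$-summary can be maintained deterministically in $O(1/\alpha)$ words with $O(\log\frac1\alpha)$ worst-case time per insertion.*

*Proof.* Keep $S$ in a balanced search tree. Keep its adjacent pairs in a binary heap, keyed by their counter sums, with pointers between the two structures. An insertion changes $O(1)$ nodes and adjacent pairs. It therefore needs $O(1)$ tree and heap operations, each taking $O(\log k)$ steps.

Represent a node by its length and one integer point of its box. The first position at which the codes of points $p$ and $q$ differ is given by the leading ones of the $d$ words $p_i\oplus q_i$, where $\oplus$ is exclusive or. This yields the longest common prefix of two nodes in constant time. If the nodes are distinct, the next bit of one that extends this prefix decides their order. □

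This completes the proof of the result of [10]. Neither of the following remarks is needed for it.

**Word operations.** Finding the leading one of a word is a standard constant-time operation [6], but insertions can do without it. Represent each node instead by two codes $a\le b$ whose common ancestor it is. A merge keeps the smallest and largest of the four codes and reuses the pair's position in the list. The only search is then for a new leaf $z$. It equals the node if $z=a=b$. It precedes the node exactly when $z<a$, or when $a\le z\le b$ and $z\oplus a<z\oplus b$.

Codes need not be formed explicitly. The operation $\oplus$ acts on each coordinate separately, and two codes are ordered by the first coordinate that has the highest differing bit. As Chan [3] observed, the leading one of $x$ is lower than that of $y$ exactly when $x<y$ and $x<x\oplus y$. So comparison and exclusive or are the only operations needed on coordinates.

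**Recovering the tree.** In [10], the cubes form a tree in which the children of each internal node are the $2^d$ quadtree children of some cube inside it. Our summary can be presented in that form. Take the quadtree parents of its non-root cubes and close this set under common ancestors in the quadtree. The resulting set $P$ is at most twice as large.

Now order the root and all quadtree children of members of $P$ by containment, giving the added cubes counter zero. If one of these $O(1/\alpha)$ cubes contains members of $P$, then one such member contains all the others. The children of the cube are exactly the $2^d$ quadtree children of that member.

## 3 Applications

For any node $x$, stored or not, let $f(x)$ be the number of stream points in $B_x$. Let $\hat f(x)$ be the sum of the counters in the subtree of $x$. By Theorem 2.1(b), this sum counts only points of $B_x$, and it misses only those counted at proper ancestors of $x$. There are at most $h$ such ancestors, so (c) gives

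$$f(x)-\frac{hn}{k}\ \le\ \hat f(x)\ \le\ f(x). \tag{2}$$

Thus fewer than $2\lceil d\log_2R/\varepsilon\rceil$ counters suffice for error $\varepsilon n$. A subtree is an interval of the in-order, so partial sums in the search tree give $\hat f(x)$ in $O(\log k)$ time.

### 3.1 Hot and Cold Spots

Take $k=\lceil2h/\varepsilon\rceil$, so that the error in (2) is at most $\varepsilon n/2$.

**Hot spots.** Report the leaves whose counters are at least $\varepsilon n/2$. Every unit cube with at least $\varepsilon n$ points is reported, and every reported cube has at least $\varepsilon n/2$ points.

**Cold spots.** The test $\hat f(x)\le\varepsilon n$ accepts every quadtree cube with at most $\varepsilon n$ points. It rejects every one with more than $3\varepsilon n/2$.

**Hierarchical hot spots.** Consider the quadtree cubes from the bottom up. Let $r(x)$ be the sum of the counters in the subtree of $x$, excluding the subtrees of its reported proper descendants. Report $x$ if $r(x)\ge\varepsilon n/2$. Each counter contributes to at most one report, so at most $2/\varepsilon$ cubes are reported, and each contains at least $\varepsilon n/2$ points.

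A point of $B_x$ outside the reported descendants is counted either in $r(x)$ or at a proper ancestor of $x$. Hence an unreported cube has fewer than $\varepsilon n$ points outside its reported descendants.

### 3.2 Rank and Range Queries

**Ranks and quantiles.** Let $d=1$. Estimate the number of points at most $z$ by summing the counters of the nodes $v\preceq z$. Only points counted at proper ancestors of the leaf $z$ can be misclassified, so the error is at most $hn/k$. For $k=\lceil h/\varepsilon\rceil$, the first $z$ whose estimate reaches $\phi n$ is an $\varepsilon$-approximate $\phi$-quantile. Subtracting two ranks counts any interval with error at most $2hn/k$.

**Multidimensional range counting.** We use the standard dyadic decomposition. For each tuple $(\ell_1,\dots,\ell_{d-1})\in\{0,\dots,L\}^{d-1}$, keep a one-dimensional list. Its key for a point consists of the first $\ell_i$ bits of coordinate $i$, for each $i<d$, followed by all bits of coordinate $d$. These keys have at most $h$ bits.

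Given a query box with integer corners, split each of its first $d-1$ sides into at most $2L$ dyadic intervals. This divides the box into at most $(2L)^{d-1}$ pieces, each an interval of keys in one list. The total error is at most $(2L)^{d-1}\cdot2hn/k$, which is at most $\varepsilon n$ for a suitable $k=O(L^d/\varepsilon)$. The $(L+1)^{d-1}$ lists occupy $O(\frac1\varepsilon\log^{2d-1}R)$ words.

## 4 Extensions of the Streaming Model

### 4.1 The Sliding Window Model

We estimate the population of every box $B_x$ among the last $N$ points, to within $\varepsilon N$, in $O(\frac1\varepsilon\log R)$ words. This space bound is already known [11, 13], and the idea of recording when a count passes multiples of a fixed step appears in Lee and Ting [11].

Put $\lambda=\varepsilon N/4$. If $\lambda<1$, store the whole window. Otherwise, cut the stream into blocks of $N$ points and start a fresh list for each block, with $k=\lceil4h/\varepsilon\rceil$. Within a block, let $m(x)$ be the number of records written so far for node $x$. After each insertion, examine the $h+1$ nodes $x$ whose boxes contain the new point. Write a time-stamped record for $x$ if $\hat f(x)\ge(m(x)+1)\lambda$.

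A merge increases no estimate, and a new point increases only the examined estimates, each by at most $1\le\lambda$. Hence $\hat f(x)<(m(x)+1)\lambda$ after every step. Also $m(x)\lambda\le f(x)$, because $f(x)$ never decreases within a block. By (2), every prefix of a block satisfies

$$0\le f(x)-\lambda m(x)<2\lambda.$$

The window is a prefix of the current block, together with the previous block minus one of its prefixes. So $\lambda$ times the number of records for $x$ in the window has error less than $4\lambda=\varepsilon N$. A block produces at most $\sum_xf(x)/\lambda\le4(h+1)/\varepsilon$ records, and we keep those of two blocks in a search tree.

An update takes $O(h\log k)$ time. We do not recover the $O(\log k)$ sliding-window update time of [10].

### 4.2 Turnstile Model

Suppose that $I$ points have been inserted and $D\le I/2$ of them deleted. Keep one list for insertions and one for deletions, and subtract their estimates. Both errors in (2) have the same sign, so the difference errs by at most $hI/k\le2h(I-D)/k$. For $k=\lceil2h/\varepsilon\rceil$, this is at most an $\varepsilon$ fraction of the surviving points.

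### 4.3 Weighted and Distributed Streams

For a point of positive weight, add that weight in line 3, and let $n$ denote the total weight. The proofs of Theorems 2.1 and 2.2 are unchanged.

To combine lists with the same $k$ for streams of weights $n_1$ and $n_2$, take their sorted union and add the counters of shared nodes. Every non-leaf counter is then at most $(n_1+n_2)/k$. Repeat lines 5–6 while at least $2k$ nodes remain. Each such list contains $k$ disjoint adjacent pairs, so the proof of Theorem 2.1 applies at every step. The result satisfies (a)–(c) for the combined stream.

## 5 Conclusion

The space and time bounds of adaptive spatial partitioning follow from two facts: a long list has a light adjacent pair, and the common ancestor of two nodes lies between them in in-order. The resulting algorithm never consults the stream length, makes at most one merge per point, and meets the insertion bound in the worst case.
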